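\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Var}{\operatorname{Var}}

\title{How Much Efficiency Does Low Price Manipulability Guarantee\\ in First-Price Auctions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brustle, D\"utting and Sivan measure the manipulability of a first-price auction by the largest fraction of its payment that a winner could have saved. One reason to want this quantity small is the concern that manipulable auctions allocate badly. We determine how far a bound on manipulability can be turned into a bound on inefficiency.

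Consider exact Bayes-Nash equilibria, with independent but not necessarily identical values, whose bids have expected manipulability at most $\delta$. As $\delta\to0$, the worst-case fraction of welfare lost is $\Theta(\delta^{k/(k+1)})$ for any fixed number $k$ of units and more than $k$ bidders. For one item and an unrestricted number of bidders it is $\sqrt{\delta/12}\pm O(\delta)$. We find the exact exponent for every matroid in which not everyone can win, with constants that depend only on the rank, and we show that the loss on a matroid never exceeds $5\sqrt\delta$. The lower bounds are explicit equilibria with ties broken by a fixed priority order. The upper bounds hold for every tie-breaking rule.
\end{abstract}

\section{Introduction}

A winner of a first-price auction usually pays more than was needed to win. Brustle, D\"utting and Sivan~\cite{BDS22} use the relative size of this overpayment to measure how manipulable the auction is. For truthful i.i.d.\ bidders they show that it vanishes as the number $n$ of bidders grows, both for bounded values with $o(n)$ units and for monotone hazard rate values with a constant number of units. They also consider the metric at equilibrium bids.

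They motivate the metric in two ways. Strategic bidding can cause instability and inefficiency, and the metric can be computed from bids and prices without knowing anyone's value. This suggests a stronger use than they make of it. An auctioneer who observes low manipulability would like to conclude that little welfare is being lost. We show that this conclusion is valid for independent values and matroid constraints, and we construct equilibria that show how strong it can be.

\subsection{Our Approach}

Each bidder $i$ submits a bid $b_i$. The auction serves a feasible set of maximum total bid and charges the winners their bids. Let $\tau_i$ be the threshold that $i$ has to beat, given the other bids. The relative price change of $i$ is $\delta_i=1-\tau_i/b_i$ if $b_i>\tau_i$, and $0$ otherwise. The manipulability is $\dmax=\max_i\delta_i$. With $k$ units it equals $1-b_{(k+1)}/b_{(1)}$, where $b_{(j)}$ is the $j$-th highest bid.

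Write $\SW$ for the expected welfare of an equilibrium and $\OPT$ for the expected optimal welfare. For a feasibility constraint $M$ we study
\[
L_M(\delta)=\sup\Big\{1-\frac{\SW}{\OPT}\ :\ \EE[\dmax]\le\delta\Big\}.
\]
The supremum ranges over independent value distributions, tie-breaking rules and Bayes-Nash equilibria (BNE), and $\dmax$ is evaluated at the equilibrium bids.

\begin{example}[A strong and a weak bidder]
One item is for sale. The strong bidder has value $2$. The weak bidder has value $1$, except that with a small probability $a$ its value is close to $3/2$. Section~\ref{sec:warmup} gives such an instance with an equilibrium in which all bids lie in $[1,1+a]$, and both bids equal $1$ with probability at least $1-3a$. Hence $\EE[\dmax]\le3a^2$. Yet the weak bidder takes the item with probability about $a$, and about an $a/4$ fraction of the welfare is lost.
\end{example}

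We ask three questions. 1)~Does $L_M(\delta)$ tend to zero with $\delta$? 2)~Is the square root in the example the worst that can happen? 3)~How does the answer depend on the number of units, and more generally on $M$?

\subsection{Discussion}

\noindent 1) \emph{Why non-identical bidders?} With $k$ units and i.i.d.\ continuous values the equilibrium is efficient~\cite{CH13}, so there is nothing to certify. Independent non-identical values include the probabilistic participation model of~\cite{BDS22}, if an absent bidder is given value $0$.

\medskip
\noindent 2) \emph{Why not recover the values?} Under smoothness assumptions the bid distributions identify the values~\cite{GPV00}, but this requires estimating densities bidder by bidder. The quantity $\EE[\dmax]$ is the mean of one observable number in $[0,1]$.

\medskip
\noindent 3) \emph{Does low manipulability mean nearly truthful bids?} No. In the example the strong bidder bids about half its value, however small $a$ is. Our guarantees concern the allocation.

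\subsection{Our Results}

Table~\ref{tab:results} summarizes the results. Values are independent in all rows but the last.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Worst-case loss as $\delta\to0$ & Where\\
\midrule
One item, any number of bidders & $\sqrt{\delta/12}\pm O(\delta)$ & Section~\ref{sec:single}\\
$k$ units, $k$ fixed, $n>k$ & $\Theta(\delta^{k/(k+1)})$ & Theorem~\ref{thm:exponent}\\
Matroid with a circuit, fixed rank & $\Theta(\delta^{\kappa/(\kappa+1)})$ & Theorem~\ref{thm:exponent}\\
Worst case over all matroids & $\Theta(\sqrt\delta)$ & Theorems~\ref{thm:exponent}, \ref{thm:rankfree}\\
\midrule
Correlated values, or no matroid & can be constant at $\delta=0$ & Section~\ref{sec:beyond}\\
\bottomrule
\end{tabular}
\caption{Fraction of welfare lost in a BNE with $\EE[\dmax]\le\delta$. The last row follows from known examples.}
\label{tab:results}
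\end{table}

The main result determines the exponent for every matroid that has a circuit. Call a flat \emph{cyclic} if it is a union of circuits. Let $\kappa+1$ be the size of the smallest circuit that can be obtained after contracting a cyclic flat, possibly the empty one. For a loopless matroid of rank $r$ and $0<\delta\le4^{-\kappa-1}$ we prove
\[
\frac{1}{32r^2}\,\delta^{\kappa/(\kappa+1)}\ \le\ L_M(\delta)\ \le\ 40r^2\,\delta^{\kappa/(\kappa+1)}.
\]
For $k$ units, $\kappa=k$. For spanning trees of a complete graph on at least four vertices, $\kappa=1$. In particular, no such matroid admits a guarantee that is linear in $\delta$.

The exponent has a simple explanation. Suppose a strong bidder loses only when $\kappa$ rivals are active together, each with probability $a$. Then the loss is of order $a^\kappa$. The strong bidder will pay only about $a^\kappa$ to remove this risk, so the bids vary by about $a^\kappa$. The metric registers that variation as soon as one rival is active, and is therefore of order $a^{\kappa+1}$. Cyclic flats matter because their members can set each other's prices, and so can occupy part of the supply without affecting $\dmax$.

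Two further results remove the dependence on the rank. Every matroid satisfies $L_M(\delta)\le5\sqrt\delta$. For one item the loss is at most $\sqrt{\delta/12}+1.2\,\delta$, and the constant $1/12$ is optimal when the number of bidders is unrestricted. This improves on the unconditional single-item bound of $1/e^2\approx13.5\%$~\cite{JL22} whenever $\delta\le0.05$. At $\delta=0.01$ it gives $4.1\%$.

\subsection{Related Work}

\paragraph{Relative price change.} The metric is due to Lavi, Sattath and Zohar~\cite{LSZ19}, and was brought to first-price auctions in~\cite{BDS22}. Those papers ask when it is small. We ask what follows when it is. To our knowledge, no earlier welfare bound is stated in terms of it.

\paragraph{Efficiency of first-price auctions.} Smoothness and revenue covering bound the loss by $1/e$~\cite{ST13,HHT14}, and our Lemma~\ref{lem:regret} is a form of that argument. For one item, Hoy, Taggart and Wang~\cite{HTW18} improved the bound, and Jin and Lu~\cite{JL22} found the tight value $1/e^2$. A short proof appeared recently~\cite{Short26}. Our examples use the design of the bad instances in~\cite{HHT14,JL22}: weak bidders keep a strong bidder indifferent, and their values are read off a first-order condition. The function $\psi$ in Section~\ref{sec:single} is a variant of the inverse bid function of an infinitesimal bidder used in~\cite{JL22,Short26}.

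Swinkels~\cite{Swi99} and Hartline, Shah and vonAllmen~\cite{HSV26} prove asymptotic efficiency as the supply grows, under assumptions on the value distributions. The latter paper also traces inefficiency to uncertainty in the threshold. Our bounds hold in finite markets and need only independence and finite means.

\paragraph{Guarantees from bid data.} The closest work in purpose is that of Hoy, Nekipelov and Syrgkanis~\cite{HNS15}. They guarantee a $(1-e^{-\mu})/\mu$ fraction of the optimal welfare, where $\mu$ is an observable ratio of expected thresholds to revenue. For one item, $\EE[b_{(2)}]/\EE[b_{(1)}]\le\mu\le1$. So when the expected gap between the top two bids is a vanishing share of the revenue, their guarantee tends to $1-1/e$, while ours (Theorem~\ref{thm:rankfree}) tends to $1$.

\paragraph{Matroid tools.} Janson and Sorkin~\cite{JS13} write the total gap between bids and thresholds as an integral of the number of coloops in a level set, and we use the same representation. The flat chosen in Lemma~\ref{lem:dichotomy} comes from a weighted principal partition; see Soto~\cite{Soto11} for another use of this partition with random weights.

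\subsection{Open Questions}

Our two bounds on $L_M$ differ by a factor of order $r^4$, and we do not know the right dependence on the rank, even for $k$ units. For one item we determine only the leading term of the curve. Our examples rely on priority tie-breaking, and we have not extended them to uniformly random tie-breaking.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting.} The bidders $\N=\{1,\dots,n\}$ have independent nonnegative values $v_i$ with finite means, and $\OPT>0$. The feasible sets are the independent sets of a matroid $M$ of rank $r$, with rank function $\rk$ and closure $\cl$ (see~\cite{Oxl11}). Loops can never win, so we assume there are none. Bids are nonnegative. The auction selects a basis $W$ of maximum total bid, breaking ties by any rule, possibly random, that sees only the bids. The expected revenue is $\REV$.

\paragraph{Thresholds.} For $t\ge0$ let $S_t=\{j:b_j>t\}$. The threshold $\tau_i\ge0$ depends only on the other bids and is characterized by
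\[
\tau_i>t\iff i\in\cl(S_t-i).
\]
By the greedy algorithm, $|W\cap S_t|=\rk(S_t)$. Bidder $i$ wins if $b_i>\tau_i$ and loses if $b_i<\tau_i$. Let $H_i(t)=\Pr[\tau_i\le t]$.

\paragraph{Equilibrium.} Bidders may randomize, independently of each other. Let $h_i(b)\le H_i(b)$ be the probability that $i$ wins with bid $b$, and let $u_i(v)=\sup_b(v-b)h_i(b)\ge0$. Call $(v,b)$ a \emph{best response} of $i$ if $b$ attains this supremum. In a BNE, $(v_i,b_i)$ is almost surely a best response. Hence winners almost surely bid at most their values, and $\REV\le\SW$. Bidding just above $t$ shows that
\begin{equation}\label{eq:br}
u_i(v)\ge(v-t)H_i(t)\qquad\text{for all }t\ge0.
\end{equation}
If $u_i(v)=0$, it follows that $H_i$ vanishes on $[0,v)$. If $u_i(v)>0$, every best response $(v,b)$ has $b<v$ and $h_i(b)=H_i(b)>0$.

In all upper bounds we fix a BNE and a number $\delta\in(0,1]$ with $\EE[\dmax]\le\delta$.

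\subsection{General approach}

We bound the welfare loss by what bidders would gain from knowing their thresholds. Define
\[
\rho_i(v)=\EE[(v-\tau_i)^+]-u_i(v)=\int_0^vH_i(t)\,dt-u_i(v).
\]
Fix a rule for choosing a welfare-maximizing basis, and let $x_i=x_i(v_i)$ be the probability that $i$ belongs to it, given $v_i$. Then $\OPT=\sum_i\EE[x_iv_i]$.

\begin{lemma}\label{lem:regret}
We have $\sum_i\EE[x_i]\,\EE[\tau_i]\le\REV$ and $\OPT-\SW\le\sum_i\EE[x_i\rho_i(v_i)]$.
\end{lemma}
\begin{proof}
For a fixed basis $I$, the set $\{i\in I:\tau_i>t\}$ is independent and lies in $\cl(S_t)$. Its size is thus at most $|W\cap S_t|$. Integrating over $t$ and taking expectations gives $\sum_{i\in I}\EE[\tau_i]\le\REV$. Averaging over $I$ proves the first inequality. Consequently
\[
\OPT-\REV\le\sum_i\EE\big[x_i(v_i-\EE[\tau_i])\big]\le\sum_i\EE[u_i(v_i)]+\sum_i\EE[x_i\rho_i(v_i)].
\]
The first sum on the right equals $\SW-\REV$.
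\end{proof}

The metric enters through the expected number of winners whose overpayment covers the level $t$:
\[
\beta(t)=\sum_j\Pr[\tau_j\le t<b_j]=\sum_j\Pr[b_j>t]\,H_j(t).
\]
Since $j\notin\cl(S_t)$ implies $\tau_j\le t$, we have
\begin{equation}\label{eq:beta}
\EE\Big[\sum_{j\notin\cl(S_t)}\Pr[b_j>t]\Big]\le\beta(t).
\end{equation}

\begin{lemma}\label{lem:average}
For every $T\ge0$ we have $\int_0^T\beta(t)\,dt\le r\delta T$. Moreover, for every $\eta\in(0,1]$ there is a $t\in[T,(1+\eta)T]$ with $\beta(t)\le2r\delta/\eta$.
\end{lemma}
\begin{proof}
At most $r$ bidders have $b_j>\tau_j$. For each of them, $[\tau_j,b_j)\cap[0,T]$ has length at most $\delta_jT$. This proves the first statement. For $T>0$, the second follows by applying the first to $(1+\eta)T$ and averaging over $[T,(1+\eta)T]$. For $T=0$, note that $\tau_j=0<b_j$ implies $\delta_j=1$, so $\beta(0)\le r\delta$.
\end{proof}

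\section{Warmup: An inefficient equilibrium for $k$ units}\label{sec:warmup}

Under \emph{priority tie-breaking}, the greedy algorithm processes equal bids in a fixed order.

\begin{lemma}\label{lem:example}
Let $k\ge1$ and $0<a\le1/4$. Consider $k$ units, $k+1$ bidders and priority tie-breaking. There are independent values in $[1,2]$ and a BNE with bids in $[1,5/4]$ such that
\[
\EE[\dmax]\le(k+2)a^{k+1}\qquad\text{and}\qquad\OPT-\SW\ge\tfrac3{16}a^k.
\]
\end{lemma}
\begin{proof}
Call the bidder with the highest priority strong and the others weak. Let $X=a^k$, and for $z\in[0,X]$ put
\[
q(z)=\Big(\frac{X-z}{1-z}\Big)^{1/k},\qquad\phi(z)=1-\frac{(1-z)^2}{2(1-X)}.
\]
The function $q$ decreases from $a$ to $0$, and $\phi$ is increasing with values in $(0,1)$. All bids lie in $[1,1+X]$.
\begin{itemize}
\item The strong bidder has value $2$ and bids above $1+z$ with probability $2q(z)$.
\item Each weak bidder bids above $1+z$ with probability $q(z)$. Its value is $1$ when it bids $1$, and $1+\phi(z)$ when it bids $1+z>1$.
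\end{itemize}
This specifies both the value distributions and the strategies.

A bidder's threshold is the lowest other bid. So bids below $1$ lose, and bids above $1+X$ are worse than $1+X$. The strong bidder wins with the bid $1+z$ with probability $1-q(z)^k=(1-X)/(1-z)$, also at $z=0$. Its utility is therefore $1-X$ for every $z\in[0,X]$.

A weak bidder's threshold is at most $1+z$ with probability
\[
H(z)=1-2q(z)^k=2\,\frac{1-X}{1-z}-1.
\]
This is its winning probability for $z>0$, and an upper bound on it for $z=0$. We have $H'>0$ and $z+H(z)/H'(z)=\phi(z)$. Hence the derivative of $(y-z)H(z)$ in $z$ is $H'(z)(y-\phi(z))$. As $\phi$ is increasing, the bid $1+z$ is optimal at value $1+\phi(z)$. At value $1$ no bid has positive utility. So the strategies form a BNE.

All thresholds are at least $1$. Thus $\dmax\le X$ always, and $\dmax=0$ unless some bid exceeds $1$, which has probability at most $(k+2)a$.

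Finally, with probability $(1-2a)X\ge X/2$ the strong bidder bids $1$ and all weak bidders bid more. The strong bidder then loses. Serving it in place of a weak bidder would gain at least $1-\phi(X)=(1-X)/2\ge3/8$.
\end{proof}

\section{Cyclic flats and their relation to welfare loss}\label{sec:exponent}

In this section $M$ has at least one circuit, since otherwise everyone wins and nothing is lost. A flat $F$ is cyclic if every $j\in F$ lies in $\cl(F-j)$. The empty set is a cyclic flat.

\begin{definition}
Let $\kappa=\kappa(M)$ be such that $\kappa+1$ is the smallest size of a circuit of $M/F$, over all cyclic flats $F$ of $M$.
\end{definition}

Contracting a flat creates no loops, so $1\le\kappa\le r$. With $k<n$ units the only cyclic flats are $\emptyset$ and $\N$, so $\kappa=k$. In a complete graph on at least four vertices, contracting a triangle creates parallel edges, so $\kappa=1$.

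We first embed the warmup example in $M$.

\begin{lemma}\label{lem:lower}
Fix any priority order, and let $0<\delta\le4^{-\kappa-1}$. There are independent values in $[0,2]$ and a BNE with $\EE[\dmax]\le\delta$ and $1-\SW/\OPT\ge\delta^{\kappa/(\kappa+1)}/(32r^2)$.
\end{lemma}
\begin{proof}
Choose a cyclic flat $F$ and a circuit $C$ of $M/F$ with $|C|=\kappa+1$. Bidders in $F$ have value $2$ and bid $2$. Bidders outside $F\cup C$ have value $0$ and bid $0$. Bidders in $C$ follow Lemma~\ref{lem:example} with $k=\kappa$ and $a=(\delta/(\kappa+2))^{1/(\kappa+1)}\le1/4$.

Since $F$ is cyclic, each of its members has threshold $2$. So the bidders outside $C$ are best responding and have $\delta_i=0$. The greedy algorithm selects a basis of $F$, then all but the last member of $C$, and then bidders of value $0$. The threshold of a member of $C$ is the lowest other bid in $C$. Hence the members of $C$ face exactly the auction of Lemma~\ref{lem:example}. We obtain a BNE with $\EE[\dmax]\le(\kappa+2)a^{\kappa+1}=\delta$.

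Any $\kappa$ members of $C$ can be served together with a basis of $F$, so $\OPT-\SW\ge\frac3{16}a^\kappa$. To finish, use $\OPT\le2r$ and $a^\kappa\ge\delta^{\kappa/(\kappa+1)}/(3r)$.
\end{proof}

The next lemma shows that this construction is essentially the only danger. At a level where $\beta$ is small, a threshold is either very likely above that level or very likely below it. In the second case it takes $\kappa$ rare events to push it above.

\begin{lemma}\label{lem:dichotomy}
For every bidder $i$ and every $t\ge0$:
\begin{enumerate}
\item[(a)] if $H_i(t)<1/2$, then $H_i(t)\le3r\beta(t)$;
\item[(b)] if $H_i(t)\ge1/2$ and $\beta(t)<1/(6r)$, then $1-H_i(t)\le(2\beta(t))^\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p(A)=\sum_{j\in A}\Pr[b_j>t]$. Let $F$ be an inclusion-maximal maximizer of $p(F)-\rk(F)/(2r)$ over subsets of $\N$. Then $F$ is a flat. Comparing $F$ with $\N$ and with its own subsets gives
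\begin{equation}\label{eq:flat}
p(\N\setminus F)\le\frac12,\qquad p(F\setminus A)\ge\frac1{2r}\quad\text{whenever }A\subseteq F\text{ and }\rk(A)<\rk(F).
\end{equation}

If $j\notin\cl(F-j)$, then $H_j(t)\ge\Pr[S_t\subseteq F]\ge1/2$. This applies to every $j\notin F$, so
\begin{equation}\label{eq:outside}
p(\N\setminus F)\le2\beta(t).
\end{equation}
If $F$ is not cyclic, it also applies to some $j\in F$. That bidder has $\Pr[b_j>t]\ge1/(2r)$ by~\eqref{eq:flat}, so $\beta(t)\ge1/(4r)$.

Next let $i\in F$. If $\tau_i\le t$, then either $\tau_i\le t<b_i$ or $i\notin\cl(S_t)$. The first event has probability at most $\beta(t)$. In the second, $F\cap\cl(S_t)$ has smaller rank than $F$, so $p(\N\setminus\cl(S_t))\ge1/(2r)$ by~\eqref{eq:flat}. By~\eqref{eq:beta} and Markov's inequality, this has probability at most $2r\beta(t)$. Hence $H_i(t)\le3r\beta(t)$ for all $i\in F$.

Under the hypothesis of (a) we must have $i\in F$, which proves (a). Under the hypotheses of (b) we must have $i\notin F$, and $F$ must be cyclic. If $\tau_i>t$, then $i$ lies in a circuit of $M/F$ whose other members belong to $S_t\setminus F$. Therefore $|S_t\setminus F|\ge\kappa$. A union bound over sets of size $\kappa$ bounds the probability of this event by $p(\N\setminus F)^\kappa$. Now apply~\eqref{eq:outside}.
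\end{proof}

\begin{theorem}\label{thm:exponent}
Let $M$ be a loopless matroid of rank $r$ that has a circuit, and let $\kappa=\kappa(M)$. Then
\[
\frac1{32r^2}\,\delta^{\kappa/(\kappa+1)}\ \le\ L_M(\delta)\ \le\ 40r^2\,\delta^{\kappa/(\kappa+1)}.
\]
The lower bound holds for $0<\delta\le4^{-\kappa-1}$, and the upper bound for $0<\delta\le1$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound put $\varepsilon=\delta^{\kappa/(\kappa+1)}\ge\delta$ and $\eta=16r^2\varepsilon$. We may assume $\eta\le1$, as the bound is trivial otherwise.

Fix $i$, and let $T_i=\min\{t\ge0:H_i(t)\ge1/2\}$. Then $T_i\le2\,\EE[\tau_i]$. Lemma~\ref{lem:average} gives a level $t\in[T_i,(1+\eta)T_i]$ with $\beta(t)\le\delta^{1/(\kappa+1)}/(8r)$. By Lemma~\ref{lem:dichotomy}(b), $1-H_i(t)\le\varepsilon$. By Lemma~\ref{lem:dichotomy}(a) and Lemma~\ref{lem:average},
\[
\int_0^tH_i(s)\,ds\le3r^2\delta T_i+\eta T_i\le19r^2\varepsilon T_i.
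\]
For every value $v$,
\[
\rho_i(v)\le\int_0^tH_i(s)\,ds+v\,(1-H_i(t)).
\]
This is immediate for $v\le t$, and follows from~\eqref{eq:br} for $v>t$. Thus $\rho_i(v)\le38r^2\varepsilon\,\EE[\tau_i]+\varepsilon v$. The two parts of Lemma~\ref{lem:regret} now give
\[
\OPT-\SW\le38r^2\varepsilon\,\REV+\varepsilon\,\OPT\le40r^2\varepsilon\,\OPT.\qedhere
\]
\end{proof}

\section{Bounds with absolute constants}\label{sec:absolute}

We now show that the square-root bound holds with a constant that does not depend on the rank, and then find the best constant for one item. In both arguments we need to know that rare bids cannot be very large. Let $\bar b$ be the essential supremum of $\max_jb_j$.

\begin{lemma}\label{lem:top}
In every BNE, $\bar b\le e\cdot\SW$.
\end{lemma}

The proof is in Appendix~\ref{app:top}.

\subsection{All matroids}

Let $\Delta=\sum_i\EE[(b_i-\tau_i)^+]=\int_0^\infty\beta(t)\,dt$ be the expected total overpayment. Let $\Gamma_i(b)=\int_b^\infty(1-H_i(t))\,dt$ be the expected amount by which the bid $b$ falls short of the threshold. The key step is that the winners' overpayments control these shortfalls.

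\begin{lemma}\label{lem:exchange}
$\sum_i\EE[h_i(b_i)\Gamma_i(b_i)]\le\Delta$.
\end{lemma}
\begin{proof}
Draw an independent second bid profile, with level sets $S'_t$ and thresholds $\tau'_i$. Let $J_t=\{i\in W:b_i\le t<\tau'_i\}$. The left side of the lemma equals $\int_0^\infty\EE|J_t|\,dt$.

The sets $W\cap S_t$ and $J_t$ are disjoint. Their union is independent and lies in $\cl(S_t\cup S'_t)$. Hence
\[
|J_t|\le\rk(S_t\cup S'_t)-\rk(S_t)\le|S'_t\setminus\cl(S_t)|.
\]
By independence and~\eqref{eq:beta}, $\EE|J_t|\le\beta(t)$.
\end{proof}

\begin{theorem}\label{thm:rankfree}
For every loopless matroid and every BNE with independent values,
\[
\OPT-\SW\le\Delta+\sqrt{2\Delta\cdot\OPT}.
\]
Moreover, $L_M(\delta)\le5\sqrt\delta$.
\end{theorem}
\begin{proof}
We first show that every best response $(v,b)$ of $i$ satisfies
\begin{equation}\label{eq:one}
\rho_i(v)\le\int_0^bH_i(t)\,dt+\sqrt{2v\,h_i(b)\,\Gamma_i(b)}.
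\end{equation}
Let $u=u_i(v)$. If $u=0$, then $\rho_i(v)=0$. Otherwise put $\ell=\ln(1/h_i(b))$, so that $v-b=ue^\ell$. By~\eqref{eq:br} we have $H_i(t)\le\min\{1,u/(v-t)\}$ for $t<v$, and so $\int_b^vH_i\le u(1+\ell)$. This gives
\[
\rho_i(v)\le\int_0^bH_i(t)\,dt+u\ell\qquad\text{and}\qquad\Gamma_i(b)\ge u(e^\ell-1-\ell)\ge\frac{u\ell^2}2.
\]
Hence $(u\ell)^2\le2u\,\Gamma_i(b)\le2v\,h_i(b)\,\Gamma_i(b)$, which proves~\eqref{eq:one}.

Note that $\sum_i\EE\int_0^{b_i}H_i=\Delta$. Lemma~\ref{lem:regret}, inequality~\eqref{eq:one} and Cauchy--Schwarz yield
\[
\OPT-\SW\le\Delta+\Big(2\sum_i\EE[x_i^2v_i]\Big)^{1/2}\Big(\sum_i\EE[h_i(b_i)\Gamma_i(b_i)]\Big)^{1/2}.
\]
The first statement follows from $x_i^2\le x_i$ and Lemma~\ref{lem:exchange}.

It remains to compare $\Delta$ with $\delta$. Let $f=\int_0^\infty\rk(S_t)\,dt$ be the realized revenue, and let $f_i$ be its value when $b_i$ is replaced by $0$. Then $f-f_i=(b_i-\tau_i)^+$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM13} states that $\Var f\le\sum_i\EE[(f-f_i)^2]$ when the arguments of $f$ are independent and $f_i$ does not depend on the $i$-th one. So $\Var f\le\bar b\Delta$. Also $\Var\dmax\le\delta$ and $\sum_i(b_i-\tau_i)^+\le\dmax f$. Therefore
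\[
\Delta\le\EE[\dmax f]\le\delta\,\REV+\sqrt{\delta\bar b\Delta}\le\delta\,\REV+\tfrac12\delta\bar b+\tfrac12\Delta.
\]
By Lemma~\ref{lem:top}, $\Delta\le(2+e)\delta\,\OPT$. The relative loss is thus at most $4.72\,\delta+3.08\sqrt\delta$. This is below $5\sqrt\delta$ for $\delta\le1/25$, and for larger $\delta$ there is nothing to prove.
\end{proof}

\subsection{One item}\label{sec:single}

To get the sharp constant we must account for the value of the bidder who takes the item. Let $V$ and $B$ be the value and the bid of the winner. Let $G$ and $G_i$ be the distribution functions of $B$ and $b_i$, so that $G=G_iH_i$.

Let $\mathcal P$ be the set of pairs $(v,b)$ with $0\le b\le\min\{v,\bar b\}$ and
\[
(v-b)G(b)\ge(v-s)G(s)\qquad\text{for all }s\in[0,b].
\]
By~\eqref{eq:br} and $G_i(b)\ge G_i(s)$, we have $(V,B)\in\mathcal P$ almost surely. Define
\[
\psi(t)=\inf\{v:(v,b)\in\mathcal P\text{ for some }b>t\},\qquad w(t)=\psi(t)-t\ge0.
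\]
The function $\psi$ is nondecreasing, and it is finite exactly on $[0,\bar b)$. Almost surely, $V\ge\psi(t)$ for all $t<B$. We use the conventions $1/\infty=0$ and $1/0=\infty$.

\begin{claim}\label{clm:psi}
For all $s\ge0$ we have $\int_s^\infty dt/w(t)\le\ln(1/G(s))$.
\end{claim}
\begin{proof}
Both sides vanish for $s\ge\bar b$. Fix $\epsilon>0$, and on $[0,\bar b]$ consider
\[
\Phi(s)=G(s)\exp\Big(\int_s^{\bar b}\frac{dt}{w(t)+\epsilon}\Big).
\]
This function is upper semicontinuous, so it has a largest maximizer $s$. Suppose $s<\bar b$, and choose $(v,b)\in\mathcal P$ with $b>s$ and $v\le\psi(s)+\epsilon$. Then $w(t)+\epsilon\ge v-t$ on $[s,b)$, and so
\[
G(b)\exp\Big(-\int_s^b\frac{dt}{w(t)+\epsilon}\Big)\ge G(b)\,\frac{v-b}{v-s}\ge G(s).
\]
Thus $\Phi(b)\ge\Phi(s)$, a contradiction. Hence $\Phi\le\Phi(\bar b)=1$. Let $\epsilon\to0$.
\end{proof}

\begin{claim}\label{clm:gamma}
The nonincreasing function $\gamma(b)=\int_0^1\ln(1/G(b/\theta))\,d\theta$ satisfies
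\[
\int_b^\infty\frac{t-b}{t}\,\frac{dt}{w(t)}\le\gamma(b)\qquad\text{and}\qquad\EE[\gamma(B)]\le\delta.
\]
\end{claim}
\begin{proof}
The first inequality follows from Claim~\ref{clm:psi}, since $(t-b)/t=\int_0^1\mathbf 1[t>b/\theta]\,d\theta$ for $t>b$.

For the second, fix $j$ and $\theta\in(0,1)$. We have $G_j(B/\theta)\ge\max\{G_j(\tau_j/\theta),G_j(b_j)\}$. The variable $G_j(b_j)$ is independent of $\tau_j$ and stochastically dominates a uniform variable $\xi$ on $[0,1]$. Since $\EE[-\ln\max\{p,\xi\}]=1-p$ for $p\in[0,1]$,
\[
\EE[-\ln G_j(B/\theta)]\le\EE[1-G_j(\tau_j/\theta)]=\Pr[\tau_j<\theta b_j].
\]
The right side integrates over $\theta$ to $\EE[\delta_j]$. Now sum over $j$, using $G=\prod_jG_j$ and $\sum_j\delta_j=\dmax$.
\end{proof}

\begin{theorem}\label{thm:single}
In a single-item auction with independent values, every BNE with $\EE[\dmax]\le\delta$ satisfies
\[
1-\frac{\SW}{\OPT}\le\sqrt{\frac\delta{12}}+1.2\,\delta.
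\]
\end{theorem}
\begin{proof}
We have $\OPT-\SW\le\sum_i\EE[(v_i-V)^+]$. Fix $i$, condition on a best response $(v_i,b_i)=(v,b)$, and let $D$ be the conditional expectation of $(v-V)^+$. If $u_i(v)=0$, then $V\ge\tau_i\ge v$ almost surely, so $D=0$. Otherwise write $Y=v-b>0$ and $h=h_i(b)=H_i(b)$.

\emph{Step 1: the loss of one type.} Bidder $i$ almost surely wins when $\tau_i\le b$. So for $y>0$, the event $V<v-y$ implies $b<\tau_i\le t_y$, where $t_y=\sup\{t:\psi(t)<v-y\}<v$. By~\eqref{eq:br}, for $b<t_y$,
\[
\Pr[b<\tau_i\le t_y]\le\frac{hY}{v-t_y}-h=\int_b^{t_y}\frac{hY}{(v-t)^2}\,dt.
\]
Integrating over $y$ gives
\begin{equation}\label{eq:D}
D\le h\int_b^v\frac{Y\,(v-t-w(t))^+}{(v-t)^2}\,dt.
\end{equation}

\emph{Step 2: a pointwise bound.} Fix $\lambda>0$ and put $c(t)=(\lambda b+v/4)(t-b)/t$. By the AM--GM inequality, $Yw/(v-t)^2+c/w\ge2\sqrt{cY}/(v-t)$. The integrand in~\eqref{eq:D} is therefore at most
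\begin{equation}\label{eq:split}
\frac{c(t)}{w(t)}+\frac{Y}{v-t}\Big(1-2\sqrt{c(t)/Y}\Big)^+.
\end{equation}
By Claim~\ref{clm:gamma}, the first term integrates to at most $(\lambda b+v/4)\gamma(b)$.

For the second term let $z_0=Y/(4\lambda+1)$, and note that $\lambda b+v/4=(b+z_0)Y/(4z_0)$. Hence $c(b+z)\ge Yz/(4z_0)$ for $0<z\le z_0$. Since $c$ is nondecreasing, the second term of~\eqref{eq:split} vanishes for $t\ge b+z_0$. Its integral is at most
\[
\frac{Y}{Y-z_0}\int_0^{z_0}\Big(1-\sqrt{z/z_0}\Big)\,dz=\frac{Y}{12\lambda}.
\]

\emph{Step 3: summing over types.} Weighting each type by its winning probability $h$ produces the distribution of $(V,B)$. So
\[
\OPT-\SW\le\lambda\,\EE[B\gamma(B)]+\frac{\SW-\REV}{12\lambda}+\frac14\,\EE[V\gamma(B)].
\]
As $\gamma$ is nonincreasing, $\EE[B\gamma(B)]\le\EE[B]\,\EE[\gamma(B)]\le\delta\,\REV$. Taking the infimum over $\lambda$, the first two terms contribute at most
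\[
2\sqrt{\delta\,\REV\,(\SW-\REV)/12}\le\SW\sqrt{\delta/12}.
\]

\emph{Step 4: the last term.} Let $(v,b)$ be a best response of $i$ with $h=h_i(b)>0$. Then $vH_i(b)\ge u_i(v)\ge v-\bar b$, so $v(1-H_i(b))\le\bar b$. If $(v',b')$ is another best response of $i$, with $b'>b$ and $h'=h_i(b')\ge h$, then
\[
v'(h'-h)\ge b'h'-bh\ge v(h'-h).
\]
The middle term is positive, so $h'>h$ and $v'\ge v$. Thus $v(1-G_i(b))\le v\Pr[v_i\ge v]\le\OPT$. Together with Lemma~\ref{lem:top}, these bounds show that $V(1-G(B))\le(1+e)\OPT$ almost surely.

Monotonicity of $\gamma$ also gives $G(b)\gamma(b)\le\EE[\gamma(B)]\le\delta$. Hence
\[
\EE[V\gamma(B)]=\EE[VG(B)\gamma(B)]+\EE[V(1-G(B))\gamma(B)]\le(2+e)\,\delta\,\OPT.
\]
Since $(2+e)/4<1.2$, the theorem follows.
\end{proof}

The AM--GM step is tight when $w$ grows like the square root of the distance from the lowest bid. This suggests the extremal example.

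\begin{proposition}\label{prop:single}
For all sufficiently small $\delta>0$ there is a single-item auction with $O(1/\sqrt\delta)$ bidders, independent values in $[1,2]$ and priority tie-breaking that has a BNE with $\EE[\dmax]\le\delta$ and $1-\SW/\OPT\ge\sqrt{\delta/12}-O(\delta)$.
\end{proposition}
\begin{proof}
Let $0<X\le1/2$ and $m=\lceil1/X\rceil$. For $z\in[0,X]$ define
\[
K(z)=\Big(\frac{1-X}{1-z}\Big)^{1/m},\qquad H(z)=e^{-4(X-\sqrt{Xz})},\qquad A(z)=\frac{H(z)}{K(z)^{m-1}},
\]
and let $\phi(z)=z+\frac12\sqrt{z/X}\le1$. The function $A$ is nondecreasing, because its logarithmic derivative is at least $2\sqrt{X/z}-1/(1-z)\ge0$. Also $A(X)=K(X)=1$.

All bids lie in $[1,1+X]$. A strong bidder, who has the highest priority and value $2$, bids at most $1+z$ with probability $A(z)$. Each of $m$ weak bidders bids at most $1+z$ with probability $K(z)$, and has value $1+\phi(z)$ when it bids $1+z$.

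The strong bidder's utility is $(1-z)K(z)^m=1-X$ throughout. A weak bidder's threshold is at most $1+z$ with probability $A(z)K(z)^{m-1}=H(z)$, and $z+H/H'=\phi$ is increasing. As in Lemma~\ref{lem:example}, this is a BNE.

We have $\Pr[B\le1+z]=H(z)K(z)$ and $1-K(z)\le2X/m\le2X^2$. Therefore
\[
\EE[\dmax]\le\EE[B-1]\le\int_0^X\Big(4\big(X-\sqrt{Xz}\big)+2X^2\Big)dz=\frac43X^2+2X^3.
\]
On the other hand $\OPT=2$. The highest weak bid has density at least $1-X$ on $(1,1+X)$, and $A\ge e^{-4X}$. So
\[
\OPT-\SW=\int_{(0,X]}A(z)(1-\phi(z))\,d\big(K(z)^m\big)\ge e^{-4X}(1-X)\Big(\frac{2X}3-\frac{X^2}2\Big).
\]
The relative loss is thus at least $X/3-O(X^2)$. Choose $X$ with $\frac43X^2+2X^3=\delta$. Then $X/3=\sqrt{\delta/12}-O(\delta)$.
\end{proof}

\section{Beyond independent values and matroids}\label{sec:beyond}

Neither assumption can simply be dropped. Two known inefficient equilibria have no manipulability at all.

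\paragraph{Correlated values.} This example is due to Syrgkanis~\cite{Syr14}. One item is sold to three bidders. The first has value $1$, bids $0$ and wins ties. The other two share a value $s$ with distribution function $1/(e(1-s))$ on $[0,1-1/e]$, and both bid $s$. The first bidder earns $1/e$ with any bid in that interval, and the others cannot earn a positive amount. So this is a BNE. The top two bids always coincide, so $\dmax=0$. But $\SW=1/e+\EE[s]=1-1/e$, while $\OPT=1$.

\paragraph{Complements.} In this standard example there are $m\ge2$ items and all values equal $1$. Two bidders want the whole set and bid $1$. For each item, one further bidder wants only that item and bids $0$. Nobody can win with a bid below $1$, so this is an equilibrium with $\dmax=0$. Its welfare is $1$, while $\OPT=m$.

\section{Conclusion}

With independent values and a matroid constraint, low manipulability of the equilibrium bids implies that the allocation is nearly efficient, even when the bids are far from the values. The rate lies between $\sqrt\delta$ and $\delta$, and the cyclic flats of the matroid determine its exponent. For one item we also found the leading constant. An auctioneer who accepts the equilibrium and independence assumptions can therefore read a welfare guarantee off the metric of~\cite{BDS22}, and our examples show that the order of this guarantee in $\delta$ cannot be improved.

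\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:top}}\label{app:top}

Let $B=\max_jb_j$, and let $G$ be its distribution function. Since $M$ is loopless, some winner $i$ bids $B$. Let $V$ be that winner's value. Then $\EE[V]\le\SW$, and $V\ge B$ almost surely. Since $H_i\ge G$, inequality~\eqref{eq:br} gives, almost surely,
\begin{equation}\label{eq:topbr}
V-B\ge u_i(V)\ge(V-t)G(t)\qquad\text{for all }t\in[0,B].
\end{equation}

Put $Q(\xi)=\min\{t\ge0:G(t)\ge1-\xi\}$ for $\xi>0$. This function is nonincreasing and vanishes for $\xi\ge1$. Enlarging the probability space if necessary, write $B=Q(\xi)$ with $\xi$ uniform on $(0,1)$. We claim that
\[
V\ge\frac{Q(\xi)-Q(e\xi)}{e\xi}.
\]
If $e\xi\ge1$, this follows from $V\ge B$. Otherwise apply~\eqref{eq:topbr} with $t=Q(e\xi)$. As $G(t)\ge1-e\xi$, we get $e\xi(V-t)\ge B-t$, which implies the claim.

Taking expectations, for every $\epsilon>0$,
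\[
e\cdot\SW\ge\int_\epsilon^\infty\frac{Q(\xi)-Q(e\xi)}{\xi}\,d\xi=\int_\epsilon^{e\epsilon}\frac{Q(\xi)}{\xi}\,d\xi\ge Q(e\epsilon).
\]
As $\epsilon\to0$, the right side tends to $\bar b$. \qed

\end{document}
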